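# Semismooth Newton Steps for Strictly Decomposable Functions: The Worst-Case Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang and Milzarek proved that, for a broad class of strictly decomposable problems, the strong second-order sufficient condition (SSOSC) makes the semismooth Newton matrices uniformly invertible. Constraint nondegeneracy is not needed. We determine what order of convergence this yields for the exact, full-step method when the support set is polyhedral. For quadratic data in $n$ variables, the worst-case order is $1+2^{-\Theta(n)}$, whereas nondegeneracy gives order at least two. The slow order is attained by entire Newton sequences, from all sufficiently small starting points in an open cone, and the proximity operator is smooth at every iterate. The objective is a strongly convex quadratic plus either the indicator of finitely many quadratic inequalities or a maximum of convex quadratics. The proof makes the Newton iterates run a binary counter. For $C^\infty$ data satisfying the same hypotheses, the method can cycle in every neighborhood of the solution.

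## 1. Introduction

We study the local behavior of Newton's method for

$$\min_{x\in\mathbb R^n}\ f(x)+\varphi(x),\tag{1.1}$$

where $f$ is $C^2$ and $\varphi=\sigma_{\mathcal Q}\circ F$ is a support function composed with a smooth map. Nonlinear programs and finite minimax problems have this form. Given $\tau>0$, stationarity can be expressed through the natural residual or the normal map,

$$F^\tau_{\rm nat}(x)=x-\mathrm{prox}_{\tau\varphi}(x-\tau\nabla f(x)),\qquad F^\tau_{\rm nor}(z)=\nabla f(\mathrm{prox}_{\tau\varphi}(z))+\tau^{-1}(z-\mathrm{prox}_{\tau\varphi}(z)).$$

The corresponding semismooth Newton iterations are

$$z^{k+1}=z^k-\big[\nabla^2f(\mathrm{prox}_{\tau\varphi}(z^k))D_k+\tau^{-1}(I-D_k)\big]^{-1}F^\tau_{\rm nor}(z^k),\tag{1.2}$$

$$x^{k+1}=x^k-\big[I-D_k(I-\tau\nabla^2f(x^k))\big]^{-1}F^\tau_{\rm nat}(x^k).\tag{1.3}$$

Here $D_k$ belongs to Clarke's Jacobian $\partial\mathrm{prox}_{\tau\varphi}$ at $z^k$ and at $x^k-\tau\nabla f(x^k)$, respectively.

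Ouyang and Milzarek [12, Theorem 4.1] link the uniform invertibility of these matrices to the SSOSC. A distinctive feature of their theorem is that a *strict* constraint qualification replaces nondegeneracy. In nonlinear programming, it therefore applies without linear independence of the active gradients [12, Remark 4.5]. This raises the following question.

> *Does the fast convergence of Newton's method also survive the passage from nondegeneracy to the strict condition?*

We show that quadratic convergence is lost even for convex problems with quadratic data, and we determine how much remains.

### 1.1. Related Works

With uniformly invertible matrices, Newton's method converges superlinearly for semismooth equations and quadratically for strongly semismooth ones [14]. Globalized versions of (1.2) are developed in [13, 15]. Kummer [10] gave a Lipschitz equation on which the iteration cycles. Bolte, Daniilidis, and Lewis [3] proved that Lipschitz semialgebraic maps are semismooth of some positive order. For sequential quadratic programming, a unique multiplier and second-order sufficiency already give quadratic convergence [4].

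The closest negative result is due to Chen, Ma, and Sun [5]. For every $p>0$, they construct a slice of the semidefinite cone whose projection is not $p$-order semismooth. This shows that the standard one-step estimate fails at certain points. It does not bound the order of a Newton sequence, because the iterates need not return to those points. Our main task is to force such a return at every step, starting from an open set. We are not aware of an earlier result of this kind under the hypotheses of [12].

Two ideas are borrowed. Binary counters underlie the exponential lower bounds for strategy and policy iteration in [8, 9]. Bounding a Puiseux exponent by quantifier elimination is a standard route to effective Łojasiewicz inequalities; see [1].

### 1.2. Contributions

All results concern the exact iterations (1.2)–(1.3), polyhedral sets $\mathcal Q$, and problems satisfying the hypotheses of [12, Theorem 4.1] and the SSOSC.

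- If $F$ is polynomial of degree at most $d\ge2$ and $\nabla^2f$ is locally Lipschitz, the order of convergence is at least $1+d^{-O(n)}$, regardless of the number of components of $F$ (Theorem 2.4).
- For quadratic data, this is sharp up to the constant in the exponent. For any prescribed compact range of $\tau$, we construct problems with $O(m)$ variables on which the method needs $2^{m-1}$ steps to square the error, from an open cone of small starting points (Theorem 4.1). In higher dimensions, the slow starting points can fill any fraction less than one of a small ball (Corollary 4.3).
- If polynomial data are replaced by $C^\infty$ data, local convergence can fail (Example 4.4).

### 1.3. Notation and Variational Tools

*General notation.* We write $\Pi_C$ for the projection onto $C$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The *order* of a sequence $z^k\to\bar z$ is

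$$\liminf_{k\to\infty}\,(-\log\|z^k-\bar z\|)^{1/k}.$$

An estimate $\|z^{k+1}-\bar z\|\lesssim\|z^k-\bar z\|^{\varrho}$ with $\varrho>1$ implies order at least $\varrho$.

*Decomposable problems.* Let $\bar x$ be stationary for (1.1). Set $\bar v=-\nabla f(\bar x)$, $\bar z=\bar x+\tau\bar v$, and $H(x,\lambda)=\sum_j\lambda_j\nabla^2F_j(x)$.

**Assumption 1.1.**

- **(H.1)** $\mathcal Q\subseteq\mathbb R^q$ is a polyhedron, $F$ is $C^2$, $F(\bar x)=0$, and $\bar v=DF(\bar x)^\top\bar\lambda$ with $\bar\lambda\in\mathcal Q$. The strict condition $DF(\bar x)\mathbb R^n-\mathcal N=\mathbb R^q$ holds for $\mathcal N=N_{\mathcal Q}(\bar\lambda)$.
- **(H.2)** $\varphi$ is globally prox-regular at $\bar x$ for $\bar v$, in the sense of [12], with a constant less than $1/\tau$.
- **(H.3)** $\mathrm{prox}_{\tau\varphi}$ is differentiable at $x+\tau DF(x)^\top\lambda$ whenever $(x,\lambda)$ is near $(\bar x,\bar\lambda)$, $F(x)\in\mathrm{ri}\,\mathcal N$, and $\lambda$ is in the relative interior of the smallest face of $\mathcal Q$ containing $\bar\lambda$.
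- **(H.4)** (SSOSC) $\nabla^2f(\bar x)+H(\bar x,\bar\lambda)$ is positive definite on $\mathsf A=DF(\bar x)^{-1}\mathrm{aff}\,\mathcal N$.

The remaining hypothesis of [12, Theorem 4.1], the tangent path property, holds for all polyhedra. *Nondegeneracy* is the stronger requirement $DF(\bar x)\mathbb R^n+\mathrm{lin}\,\mathcal N=\mathbb R^q$. Assumption 1.1 has the following known consequences.

- **(T.1)** $\mathrm{prox}_{\tau\varphi}$ is single-valued and Lipschitz near $\bar z$. For $x=\mathrm{prox}_{\tau\varphi}(z)$, the multipliers $\lambda\in\partial\sigma_{\mathcal Q}(F(x))$ with $z=x+\tau DF(x)^\top\lambda$ form a nonempty compact set that tends to $\{\bar\lambda\}$ as $z\to\bar z$. Conversely, these relations imply $x=\mathrm{prox}_{\tau\varphi}(z)$ for $(x,\lambda)$ near $(\bar x,\bar\lambda)$. See (H.2) and [11, Propositions 2.3, 3.5, 3.6].
- **(T.2)** $I+\tau H(\bar x,\bar\lambda)$ is positive definite on $\mathsf A$. See [12, Section 2.1] and [11, Lemma 3.22].
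- **(T.3)** The matrices in (1.2) and (1.3) have uniformly bounded inverses near $\bar z$ and $\bar x$. This follows from [12, Theorem 4.1] and upper semicontinuity of Clarke's Jacobian.

*Semialgebraic geometry.* Semialgebraic set-valued maps have semialgebraic selections, and semialgebraic maps are $C^1$ outside a set of smaller dimension [6]. A semialgebraic function $u(t)=O(t)$, $t\downarrow0$, has a Puiseux expansion and hence satisfies $u(t)-tu'(t)=o(t)$. We also use the following case of [2, Theorem 14.16].

- **(T.4)** If a subset of $\mathbb R^{2+k}$ is described by polynomials of degree at most $d\ge2$, then its projection onto $\mathbb R^2$ has a quantifier-free description by polynomials of degree $d^{O(k)}$. This bound does not depend on the number of polynomials.

### 1.4. Organization

Section 2 proves the guaranteed order. Section 3 constructs the counter and analyzes the Newton steps that run it. Section 4 contains the main theorem, its consequences, and the smooth example.

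## 2. A Guaranteed Order for Polynomial Data

**Assumption 2.1.** Assumption 1.1 holds, $F$ is polynomial of degree at most $d\ge2$, and $\nabla^2f$ is Lipschitz near $\bar x$.

Fix a face $\Phi$ of $\mathcal Q$ with $\bar\lambda\in\Phi$ and $\dim\Phi\le n$. Let $E$ be the subspace parallel to $\Phi$, and let $N_\Phi$ be the normal cone of $\mathcal Q$ on $\mathrm{ri}\,\Phi$. For small $\delta>0$, set

$$\Gamma_\Phi=\{(x,\lambda):\lambda\in\Phi,\ F(x)\in N_\Phi,\ \|(x,\lambda)-(\bar x,\bar\lambda)\|<\delta\}.$$

On this set we write $z=x+\tau DF(x)^\top\lambda$ and $T(x)=(DF(x)^\top E)^\perp$. By (T.1), $\|x-\bar x\|\lesssim\|z-\bar z\|$.

**Lemma 2.2.** *For $(x,\lambda)\in\Gamma_\Phi$ and $h\in\mathbb R^n$, the system*

$$\xi\in T(x),\qquad (I+\tau H(x,\lambda))\xi-h\in DF(x)^\top E\tag{2.1}$$

*has a unique solution $\xi=D(x,\lambda)h$, and the matrices $D(x,\lambda)$ are bounded. Every $C^1$ curve in $\Gamma_\Phi$ satisfies $x'=D(x,\lambda)z'$.*

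*Proof.* Since $\bar\lambda\in\Phi$, we have $E\supseteq(\mathrm{aff}\,\mathcal N)^\perp$. Thus limits of unit vectors in $T(x)$, as $x\to\bar x$, lie in $\mathsf A$. By (T.2), $I+\tau H(x,\lambda)$ is uniformly positive definite on $T(x)$ if $\delta$ is small. This proves the first assertion. For the second, differentiate $F(x)\perp E$ and the definition of $z$, and use $\lambda'\in E$. ∎

**Proposition 2.3.** *There is $\Delta=d^{O(n)}$ such that, on $\Gamma_\Phi$ and for $z$ near $\bar z$,*

$$\mathrm{err}(x,\lambda):=\|x-\bar x-D(x,\lambda)(z-\bar z)\|\lesssim\|z-\bar z\|^{1+1/\Delta}.$$

*Under nondegeneracy, one can take $\Delta=1$.*

*Proof.* We first show $\mathrm{err}=o(\|z-\bar z\|)$. Otherwise, semialgebraic selection gives $\varepsilon>0$ and a semialgebraic $C^1$ curve in $\Gamma_\Phi$ with $\|z(t)-\bar z\|=t$ and $\mathrm{err}\ge\varepsilon t$ for small $t>0$. Lemma 2.2 yields the contradiction

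$$\mathrm{err}=\|(x-\bar x-tx')-D(x,\lambda)(z-\bar z-tz')\|=o(t).$$

Let $Z\subseteq\mathbb R^2$ consist of all pairs $(\|z-\bar z\|^2,\mathrm{err}^2)$. It is defined by polynomials of degree at most $2d$ and at most $4n$ quantified variables: $x$, $\lambda\in\bar\lambda+E$, $\xi$, and the element of $E$ in (2.1). By (T.4), it has a quantifier-free description of degree $\Delta=d^{O(n)}$.

Put $\beta(t)=\sup\{b:(t,b)\in Z\}$. We may assume $\beta(t)>0$ for small $t>0$, since otherwise there is nothing to prove. Then $\beta(t)\asymp t^\varrho$ with $\varrho>1$. The graph of $\beta$ lies in the boundary of $Z$, so one nonzero polynomial of degree at most $\Delta$ vanishes on it for small $t$. Two monomials $t^i\beta(t)^j$ of this polynomial must have the same order in $t$. Hence $\varrho$ is a fraction with denominator at most $\Delta$, and $\varrho\ge1+1/\Delta$.

Under nondegeneracy, $DF(\bar x)^\top$ is injective on $E$. By the implicit function theorem, the equations $F(x)\perp E$, $\lambda\in\bar\lambda+E$, and $z=x+\tau DF(x)^\top\lambda$ define a smooth map $z\mapsto x$ around $\bar z$. Its derivative is $D(x,\lambda)$, so Taylor's theorem gives the quadratic estimate. ∎

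**Theorem 2.4.** *Under Assumption 2.1, every step of (1.2) near $\bar z$ satisfies*

$$\|z^{k+1}-\bar z\|\lesssim\|z^k-\bar z\|^{1+1/\Delta},\qquad\Delta=d^{O(n)}.$$

*The analogous estimate holds for (1.3). Under nondegeneracy, both hold with $\Delta=1$.*

*Proof.* For $z$ near $\bar z$, choose an extreme point $\lambda$ of the multiplier set in (T.1), and let $\Phi$ be the face with $\lambda\in\mathrm{ri}\,\Phi$. Extremality makes $DF(x)^\top$ injective on $E$, so $\dim\Phi\le n$. There are finitely many faces and $\lambda$ is close to $\bar\lambda$, so $\bar\lambda\in\Phi$. Thus the images of the sets $\Gamma_\Phi$ cover a neighborhood of $\bar z$.

On each image, select $(x,\lambda)$ semialgebraically as a function of $z$. Almost every $z$ is an interior point of an image at which this selection is $C^1$. There, $D\mathrm{prox}_{\tau\varphi}(z)=D(x,\lambda)$ by Lemma 2.2. Clarke's Jacobian is unchanged if a null set is omitted from its definition [7]. Taking limits and convex combinations in Proposition 2.3 gives

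$$\|\mathrm{prox}_{\tau\varphi}(z)-\bar x-D(z-\bar z)\|\lesssim\|z-\bar z\|^{1+1/\Delta}\qquad\forall D\in\partial\mathrm{prox}_{\tau\varphi}(z).\tag{2.2}$$

Let $M$ be the matrix in (1.2), $z^+$ the next iterate, and $x=\mathrm{prox}_{\tau\varphi}(z)$. Then

$$M(z^+-\bar z)=(\tau^{-1}I-\nabla^2f(x))\,(x-\bar x-D(z-\bar z))+O(\|x-\bar x\|^2).$$

For the matrix $M$ in (1.3), with $z=x-\tau\nabla f(x)$, we have

$$M(x^+-\bar x)=\mathrm{prox}_{\tau\varphi}(z)-\bar x-D(z-\bar z)+O(\|x-\bar x\|^2).$$

Both claims follow from (2.2) and (T.3). ∎

The nondegenerate case is classical and is included for comparison.

## 3. Running a Binary Counter with Newton Steps

### 3.1. Newton Steps on Ridges

Our examples have the form

$$f(x)=\tfrac12\langle x,Ax\rangle,\qquad\varphi=\iota_X,\qquad X=\{x:\|h_\omega(x)\|_\infty\le\langle n_\omega,x\rangle\ \ \forall\omega\in\Omega\}.\tag{3.1}$$

Here $A\succ0$, the set $\Omega$ of *groups* is finite, and each $h_\omega$ is a $C^\infty$ map with $h_\omega(0)=0$. We require a vector $\xi$ with $\|Dh_\omega(0)\xi\|_\infty<\langle n_\omega,\xi\rangle$ for all $\omega$.

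Collect the functions $\pm h_{\omega,j}-\langle n_\omega,\cdot\rangle$ in a map $F$. Then $\varphi=\sigma_{\mathbb R^q_+}\circ F$, and our requirement is the Mangasarian–Fromovitz condition (MFCQ).

**Lemma 3.1.** *For every $\tau>0$, problem (3.1) satisfies Assumption 1.1 with $\bar x=\bar z=0$ and $\bar\lambda=0$. Moreover, $\Pi_X(x+v)=x$ for all sufficiently small $x\in X$ and $v\in N_X(x)$.*

*Proof.* At $\bar\lambda=0$, the strict condition is the MFCQ. Thus (H.1) holds, and (H.3) follows from [12, Remark 4.5]. Condition (H.4) follows from $A\succ0$.

By the MFCQ, the multipliers representing $v\in N_X(x)$ are $O(\|v\|)$ for $x$ near zero. Hence

$$\langle v,x'-x\rangle\le C\|v\|\|x'-x\|^2\qquad\forall x'\in X,$$

by Taylor's theorem for nearby $x'$ and by Cauchy–Schwarz for the others. This gives (H.2) with an arbitrarily small constant, as well as the last assertion. ∎

Set $G=I-\tau A$. A step $z\mapsto z^+$ of (1.2) can be written as

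$$z^+=Gx^+,\qquad x^+=\Pi_X(z)+D(z^+-z).\tag{3.2}$$

We call $x^+$ the *Newton point*. Substitution shows that it is also the result of (1.3) applied to any point whose image under $G$ is $z$.

For $\Omega'\subseteq\Omega$, define the *ridge*

$$\Sigma=\{x:h_\omega(x)=0,\ \langle n_\omega,x\rangle=0\ \ \forall\omega\in\Omega'\}.$$

**Lemma 3.2.** *Let $x\in\Sigma$ satisfy the inequalities of all groups outside $\Omega'$ strictly. Suppose that*

$$z=x+\sum_{\omega\in\Omega'}\big(Dh_\omega(x)^\top\mu_\omega-\alpha_\omega n_\omega\big),\qquad\|\mu_\omega\|_1<\alpha_\omega,\tag{3.3}$$

*and that $x$ and $z$ are sufficiently small.*

*(i) We have $\Pi_X(z)=x$.*

*(ii) Suppose that all $\mu_\omega$ vanish and that the equations of $\Sigma$ have independent gradients at $x$. Let $T$ be the tangent space there. Then $\Pi_X$ is $C^\infty$ and equals $\Pi_\Sigma$ near $z$, and the Newton point minimizes $f$ over $x+T$.*

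*Proof.* Since $\|\mu_\omega\|_1<\alpha_\omega$, the vector $z-x$ is a nonnegative combination of the active gradients $\pm\nabla h_{\omega,j}(x)-n_\omega$. Lemma 3.1 gives (i).

For (ii), apply the implicit function theorem to (3.3) and the equations of $\Sigma$. The curvature terms vanish because $\mu=0$. We obtain a smooth solution $(x,\mu,\alpha)$ for nearby $z$, and its $x$-component has derivative $\Pi_T$ at the given point. All strict inequalities persist, so (i) identifies this component with $\Pi_X$. With $D=\Pi_T$ and $z-x\perp T$, equation (3.2) says that $x^+-x\in T$ and $Ax^+\perp T$. ∎

If $\Sigma$ were a cone, then $0\in x+T$ and the method would terminate. We will use ridges cut out by homogeneous equations and one inhomogeneous state equation. The difficulty is that a Newton step rescales its output by a complicated factor, which destroys the inhomogeneous equation. We therefore run two copies of each step. Their scaling factors will be

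$$\kappa_1=\frac1{\Lambda+1},\qquad\kappa_2=\frac2{\Lambda+4}\tag{3.4}$$

for the same $\Lambda\ge0$. Whatever the value of $\Lambda$, they satisfy

$$2\kappa_1-\kappa_2=3\kappa_1\kappa_2.\tag{3.5}$$

This identity supplies the inhomogeneous equation for the next step.

### 3.2. Encoding the Counter

Fix $m\ge2$. For $N\in\{0,\dots,2^m-1\}$ and $\theta\in(0,1)$, define the successor

$$(N^+,\theta^+)=\begin{cases}(N+1,\theta)&\text{if }N<2^m-1,\\(2^{m-1},\theta^2)&\text{if }N=2^m-1.\end{cases}\tag{3.6}$$

The *scale* of $(N,\theta)$ is $r=\theta^{2N+2}$. In both cases, the successor has scale $r^+=r(\theta^+)^2$.

A *state* is a vector

$$u=\big(p,p',p'',a,v,e,\ (g_j)_{0\le j\le m},\ (l_j,b_j)_{0\le j<m}\big).$$

A hat denotes division by $p$, so that $\hat g_j=g_j/p$. Define the homogeneous quadratic map $\Psi$ and the polynomial $\Theta$ by

$$\Psi(u)=\Big((g_jl_j-g_{j+1}^2)_{0\le j<m},\ \ pv-(2p-p')g_0,\ \ p''e-vg_0\Big),$$

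$$\Theta(u)=3pp'+ag_m-e.$$

**Definition 3.3.** A state $u$ *encodes* $(N,\theta)$ if $p,e>0$, $\Psi(u)=0$, $\Theta(u)=0$, and

$$\hat b_j\in\{0,1\},\qquad N=\sum_j\hat b_j2^j,\qquad\hat g_j=\theta^{\lfloor N/2^j\rfloor+1},\qquad\hat l_j=\theta^{1-\hat b_j}.\tag{3.7}$$

The *regular state* for $(N,\theta)$ with parameter $\Lambda\ge0$ is given by (3.4), (3.7), and

$$p=p''=\kappa_1r,\qquad p'=\kappa_2r,\qquad a=0,\qquad v=3\kappa_1\kappa_2r\hat g_0,\qquad e=3\kappa_1\kappa_2r^2.$$

Note that $\theta=\hat g_m$ and $r=\hat g_0^2$. Regular states encode $(N,\theta)$ by (3.5) and (3.7).

At any encoding state, $D\Psi(u)$ has full row rank: its columns for $(l_0,\dots,l_{m-1},p',v)$ form a nonsingular triangular matrix. Euler's identity gives

$$D\Psi(u)u=0,\qquad\langle\nabla\Theta(u),u\rangle=e.\tag{3.8}$$

We next compute the successor by quadratic equations. Define the carries $\gamma_0=1$ and $\gamma_{j+1}=\hat b_j\gamma_j$. Then $\gamma_m=1$ exactly in the second case of (3.6). Checking the two cases gives

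$$\begin{aligned}
\hat b_j^+&=\hat b_j+\gamma_j-2\gamma_{j+1}&&(j<m-1),\\
\hat b_{m-1}^+&=\hat b_{m-1}+\gamma_{m-1}-\gamma_m,\\
\hat l_j^+&=\hat b_j^++(1-\hat b_j^+-\gamma_m)\theta+\gamma_m\theta^2&&(j<m-1),\\
\hat l_{m-1}^+&=\hat b_{m-1}^++(1-\hat b_{m-1}^+)\theta,\\
\hat g_j^+&=\hat g_j\,[1-\gamma_j+(\gamma_j-\gamma_m)\theta+\gamma_m\theta^2]&&(j<m),\\
\hat g_m^+&=(1-\gamma_m)\theta+\gamma_m\theta^2,\\
r^+&=\hat g_0^2\,[(1-\gamma_m)\theta^2+\gamma_m\theta^4],\\
\ell:=e/r^+&=e\,\hat g_0^{-2}\,[(1-\gamma_m)\theta^{-2}+\gamma_m\theta^{-4}].
\end{aligned}\tag{3.9}$$

Starting from a variable $\eta$, introduce variables $w_1,w_2,\dots$ by the following operations:

- form a linear combination of earlier variables with constant coefficients;
- multiply an earlier variable by $\hat b_j$, $\hat g_j$, $1/\hat g_j$, or $e$.

Each operation is an equation of degree at most two that is linear and homogeneous in $(\eta,w)$. For example, multiplication by $\hat g_j$ is the equation $pw_{k'}-g_jw_k=0$.

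In this way we generate $\eta$ times each carry and each quantity in (3.9), using a bounded number of operations for each. In the terms of $\ell$, we apply the factor $e$ first. The result is a triangular system

$$R(u;\eta,w)=0,\qquad w\in\mathbb R^J,\quad J=O(m).$$

At an encoding state, this system is equivalent to $w=\eta W(u)$ for a vector $W(u)$. We arrange that its last entry is $W_J(u)=\ell$. Since $\hat g_0,\theta<1$, the partial products in the last line of (3.9) lie in $[0,\ell]$. Therefore

$$\|W(u)\|\le C_m(1+\ell).\tag{3.10}$$

Finally, we append distinct entries of $w$, labeled $p,p'',a,v,e,g_j,l_j,b_j$, at which $W(u)$ has the respective values

$$1,\quad1,\quad0,\quad\hat g_0^+,\quad r^+,\quad\hat g_j^+,\quad\hat l_j^+,\quad\hat b_j^+.$$

Define a linear map $U$ from pairs $(w,w')\in\mathbb R^{2J}$ to states by

$$p'=w'[p],\qquad v=2w[v]-w'[v],\qquad e=2w[e]-w'[e],$$

and by reading every other coordinate from the entry of $w$ with that label. The map $U$ is surjective. By (3.5),

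$$U\big(\kappa_1r^+W(u),\ \kappa_2r^+W(u)\big)\ \text{ is the regular state for }(N^+,\theta^+)\text{ with parameter }\Lambda.\tag{3.11}$$

The parameter that a Newton step will produce is

$$\Lambda(u)=\frac{\Gamma\|\nu\|^2}{\ell^2},\qquad\Gamma=3\|W(u)\|^2+\tfrac32,\qquad\nu=\Pi_{\ker(D\Psi(u)U)}\big(U^\top\nabla\Theta(u)\big).\tag{3.12}$$

**Lemma 3.4.** *There are $\Lambda_0,\theta_0>0$, depending only on $m$, such that $\ell\le3/2$ and $\Lambda(u)\le\Lambda_0$ in both of the following cases:*

*(i) $u$ encodes $(0,\theta)$, $\|u\|\le1$, and $\ell\in[1/4,1/2]$;*

*(ii) $u$ is a regular state with $N\ge1$, $\theta\le\theta_0$, and parameter in $[0,\Lambda_0]$.*

*Proof.* In case (i), $\Gamma$, $\nu$, and $1/\ell$ are bounded. This defines $\Lambda_0$.

In case (ii), all constants depend only on $m$ and $\Lambda_0$. Since $r\le\theta^4\le(\theta^+)^2\le\theta^2$, we have

$$r/\theta^2\lesssim\ell=3\kappa_1\kappa_2r/(\theta^+)^2\le3/2.$$

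By (3.10), $\Gamma\lesssim1$.

Let $\dot u=U\dot y$ with $\|\dot y\|\le1$ and $D\Psi(u)\dot u=0$. For a positive linear quantity $b$ of the state, write $[b]=\dot b/b$. Each of $p,p'',2p-p',g_m,l_j$ is $\gtrsim r\theta$, so its bracket is $O(1/(r\theta))$. The linearized equations read

$$[g_j]=2[g_{j+1}]-[l_j],\qquad[v]=[2p-p']+[g_0]-[p],\qquad[e]=[v]+[g_0]-[p''].$$

Thus $|\dot e|\lesssim e/(r\theta)\lesssim r/\theta$. The other terms of $\langle\nabla\Theta(u),\dot u\rangle$ are $O(r)$. It follows that $\|\nu\|\lesssim r/\theta$ and $\Lambda(u)\lesssim\theta^2$. Choose $\theta_0$ small enough. ∎

We call the states in Lemma 3.4 *admissible*.

### 3.3. The Quadratically Constrained Program

We use three phases $i\in\mathbb Z/3\mathbb Z$ and two copies $c\in\{1,2\}$. Each pair $(i,c)$ has variables

$$y_{i,c}=(y_{i,c}^1,y_{i,c}^2)\in\mathbb R^{2J},\qquad w_{i,c}\in\mathbb R^J,\qquad\eta_{i,c}\in\mathbb R,\qquad t_{i,c}\in\mathbb R.$$

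Additional variables $s\in\mathbb R^4$ and $t_*\in\mathbb R$ start the counter. The objective is given by

$$\begin{aligned}2f={}&\sum_{i,c}\Big(\|y_{i,c}\|^2+\|3w_{i,c}-y^c_{i+1,1}-y^c_{i+1,2}\|^2+\eta_{i,c}^2+(t_{i,c}+\eta_{i-1,c}-\eta_{i,c})^2\Big)\\&+\|s\|^2+(t_*-\eta_{0,1}-\eta_{2,1})^2.\end{aligned}\tag{3.13}$$

This quadratic form vanishes only at zero, so it is positive definite.

There are seven groups $\omega\in\{(i,c)\}\cup\{*\}$, with constraints

$$\|h_\omega\|_\infty\le Lt_\omega.\tag{3.14}$$

The constant $L\ge1$ will be chosen in Section 4. We call the variables $t_\omega$ *switches*. Writing $u_{i,c}=Uy_{i,c}$, we set

$$h_{i,c}=\Big(\Psi(u_{i,c}),\ \ R(u_{i,c};\eta_{i,c},w_{i,c}),\ \ \Theta(u_{i,c})+c\,(w_{i,c})_J\Big).$$

To define $h_*$, let $\bar u(s)$ be the state with

$$p=-s_2,\quad p'=-2s_2,\quad a=8s_1,\quad e=-2s_4,\quad g_j=l_j=-s_3,\quad p''=v=b_j=0.$$

Direct substitution gives

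$$\Psi(\bar u(s))=0,\qquad\Theta(\bar u(s))=2(s_4-4s_1s_3+3s_2^2).\tag{3.15}$$

Since $U$ is surjective, there are linear maps $B_1,B_2$ with $U(B_1s,B_2s)=\bar u(s)$. Set

$$h_*=\Big((s_{j+1}-s_1s_j)_{j=1,2,3},\ \ (w_{0,c}-B_cs,\ \ \eta_{0,c}+2s_2,\ \ \eta_{2,c}+s_2)_{c=1,2}\Big).$$

The program has $O(m)$ variables and $O(m)$ inequalities of degree at most two. No $h_\omega$ depends on a switch, so increasing all switches gives an MFCQ direction. Hence the program has the form (3.1).

For the rest of this section, $\tau$ ranges over a compact interval $\mathcal T\subset(0,\infty)$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $m$ and $\mathcal T$, and not on $L$. Smallness thresholds may depend on $L$.

### 3.4. One Newton Step Advances the Counter

We say that $z$ is *in phase $i$ with state $u$* if its coordinates satisfy:

- **(C.1)** $y_{i,1}=y_{i,2}$ and $Uy_{i,1}=u$;
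- **(C.2)** $w_{i,c}=0$, $\eta_{i,c}=0$, and $t_{i,c}<0$ for $c=1,2$;
- **(C.3)** the inequalities (3.14) of the other five groups are strict.

**Proposition 3.5.** *Let $z$ be sufficiently small and in phase $i$ with an admissible state $u$ encoding $(N,\theta)$. Then $\Pi_X$ is $C^\infty$ near $z$. The next iterate satisfies (C.1)–(C.2) for phase $i+1$ and the regular state for $(N^+,\theta^+)$ with parameter $\Lambda(u)$. Moreover,*

$$\|x^+\|\asymp\|z^+\|\asymp r^+,$$

*and the five switches of $z^+$ outside phase $i+1$ are $\gtrsim\|z^+\|$.*

*Proof.* Let $x$ be obtained from $z$ by setting $t_{i,1}=t_{i,2}=0$. It lies on the ridge of the groups $(i,1),(i,2)$, and the other groups remain strict.

The derivative of $R$ with respect to the state vanishes at $(\eta,w)=0$. By (3.8), the affine tangent space is therefore given, for $c=1,2$, by

$$\begin{gathered}t_{i,c}=0,\qquad w_{i,c}=\eta_{i,c}W(u),\qquad D\Psi(u)Uy_{i,c}=0,\\ \langle\nu,y_{i,c}\rangle+c\,\ell\,\eta_{i,c}=e.\end{gathered}\tag{3.16}$$

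These equations are independent because $D\Psi(u)U$ has full row rank and $\ell>0$. By Lemma 3.2(ii), $x^+$ minimizes (3.13) subject to (3.16).

Write $\eta_c=\eta_{i,c}$. Minimizing first over the variables absent from (3.16) gives

$$y^c_{i+1,1}=y^c_{i+1,2}=w_{i,c},\qquad w_{i+1,c}=0,\qquad y_{i-1,c}=0,\qquad 3w_{i-1,c}=y^c_{i,1}+y^c_{i,2},$$

$$\eta_{i+1,c}=0,\qquad\eta_{i-1,c}=\eta_c/2,\qquad t_{i+1,c}=-\eta_c,\qquad t_{i-1,c}=\eta_c/2,$$

together with $s=0$ and $t_*=\eta_{0,1}+\eta_{2,1}$. The remaining objective separates into the two terms

$$\tfrac12\|y_{i,c}\|^2+\tfrac12\Gamma\eta_c^2,\qquad c=1,2.$$

Minimizing each subject to (3.16), and using $e=\ell r^+$, yields

$$\eta_c=\frac{c\,\ell e}{\Gamma\|\nu\|^2+c^2\ell^2}=\frac{c\,r^+}{\Lambda(u)+c^2},\qquad y_{i,c}=\frac{\Gamma\eta_c}{c\,\ell}\,\nu.$$

Thus $\eta_c=\kappa_cr^+$ with parameter $\Lambda(u)$.

The partial derivatives of $f$ at $x^+$ vanish in all variables absent from (3.16). In these variables, $z^+=x^+-\tau\nabla f(x^+)$ agrees with $x^+$. Conditions (C.1)–(C.2) now follow from (3.11).

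By admissibility, $\eta_c\asymp r^+$, $\|W(u)\|\lesssim1$, and $\|y_{i,c}\|=\eta_c\sqrt{\Gamma\Lambda(u)}/c\lesssim r^+$. Hence $\|x^+\|,\|z^+\|\lesssim r^+$. The coordinate $t_{i+1,c}=-\eta_c$ gives the reverse bounds. Finally, the remaining switches of $z^+$ are

$$t_{i,c}=\tau\eta_c/2,\qquad t_{i-1,c}=\eta_c/2,\qquad t_*\ge\eta_1/2.$$

The last bound holds because $\{i,i-1\}$ meets $\{0,2\}$ for every $i$. ∎

### 3.5. Starting the Counter from an Open Cone

Proposition 3.5 requires exact equations at the current iterate. One Newton step creates them from an open set, for a classical reason: all tangent lines of the rational normal quartic lie on one quadric. Explicitly,

$$s_j=\varsigma^j+j\varsigma^{j-1}\vartheta\quad(j=1,\dots,4)\qquad\Longrightarrow\qquad s_4-4s_1s_3+3s_2^2=0.\tag{3.17}$$

**Proposition 3.6.** *For every $L\ge1$, there is a nonempty open cone $\mathcal K$ such that the following holds for all sufficiently small $z\in\mathcal K$. The projection $\Pi_X$ is $C^\infty$ near $z$. The next iterate satisfies (C.1)–(C.2) for phase $1$ and an admissible state encoding $(0,\theta)$, where $\theta\asymp\|z\|$. Moreover, $\|z^+\|\asymp\|z\|^2$, and the five switches of $z^+$ outside phase $1$ are $\gtrsim\|z^+\|$.*

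*Proof.* The ridge $\Sigma_*=\{h_*=0,\ t_*=0\}$ is defined by equations with independent gradients. Let $\mathbf e_*$ be the coordinate vector of $t_*$. Near zero, the projection $\Pi_*$ onto $\Sigma_*$ and the multipliers in

$$z-\Pi_*(z)=Dh_*(\Pi_*(z))^\top\mu(z)-\alpha(z)\mathbf e_*$$

are smooth and independent of $L$.

Choose a tangent vector $\xi$ to $\Sigma_*$ at zero with $s_1(\xi)=1$ and $t_{i,c}(\xi)>\|Dh_{i,c}(0)\xi\|_\infty$ for all $(i,c)$. This is possible because the switches $t_{i,c}$ are unrestricted on $\Sigma_*$. The derivative of $(\Pi_*,\mu,\alpha)$ at zero in the direction $\xi-\mathbf e_*$ is $(\xi,0,1)$.

Let $\mathcal K$ be a sufficiently narrow open cone around this direction. For small $z\in\mathcal K$, we have $L\|\mu(z)\|_1<\alpha(z)$, the other six groups are strict at $\Pi_*(z)$, and

$$\varsigma:=s_1(\Pi_*(z))\asymp\|z\|.$$

By Lemma 3.2(i), $\Pi_X=\Pi_*$ on this open set.

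Put $D=D\Pi_*(z)$. The matrix $I-D\Pi_*(0)G$ is invertible, since $D\Pi_*(0)$ is an orthogonal projection and $A\succ0$. Hence (3.2) gives

$$x^+=(I-DG)^{-1}(\Pi_*(z)-Dz)=O(\|z\|^2).$$

It also shows that $x^+$ lies in the affine tangent space of $\Sigma_*$ at $\Pi_*(z)$. Its $s$-coordinates therefore have the form (3.17), with $s_1=\varsigma+\vartheta=O(\varsigma^2)$. Consequently,

$$s_j=-(j-1)\varsigma^j(1+O(\varsigma)),\qquad j=2,3,4.$$

By (3.15) and (3.17), the state $\bar u(s)$ encodes $(0,\theta)$ with $\theta=s_3/s_2=2\varsigma(1+O(\varsigma))$. Since $\ell=-2s_4/\theta^4\to3/8$, it is admissible for small $z$. Its first coordinate is $p=-s_2\asymp\|z\|^2$.

The linear equations of $\Sigma_*$ hold at $x^+$:

$$w_{0,c}=B_cs,\qquad\eta_{0,c}=2p,\qquad\eta_{2,c}=p,\qquad t_*=0.$$

The map $\Pi_*$ leaves unchanged every variable absent from the equations of $\Sigma_*$. By (3.2), $z^+$ and $x^+$ agree in those variables, so the corresponding partial derivatives of $f$ vanish at $x^+$. This gives

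$$y_{1,c}=(B_1s,B_2s),\qquad w_{1,c}=0,\qquad\eta_{1,c}=0,\qquad t_{1,c}=-2p,\qquad t_{0,c}=t_{2,c}=p.$$

Finally, the $t_*$-coordinate of $z^+$ is $3\tau p$. All assertions follow. ∎

## 4. The Worst-Case Order of Convergence

We can now state the main result.

**Theorem 4.1.** *Let $m\ge2$, put $K=2^{m-1}$, and let $\mathcal T\subset(0,\infty)$ be a compact interval. There is a problem (1.1) with $O(m)$ variables and a strongly convex quadratic $f$, in which $\varphi$ can be chosen as either*

*(a) the indicator of a set defined by $O(m)$ quadratic inequalities, or*

*(b) the maximum of $O(m)$ convex quadratic functions,*

*such that Assumption 2.1 holds with $d=2$ and $\bar x=\bar z=0$ for all $\tau\in\mathcal T$. Moreover, there are a nonempty open cone $\mathcal K$ and $\delta>0$ with the following properties for every $\tau\in\mathcal T$ and $z^0\in\mathcal K$ with $\|z^0\|<\delta$.*

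*(i) The proximity operator is $C^\infty$ near every iterate of (1.2). In particular, the Newton sequence is unique.*

*(ii) We have $0\ne z^k\to0$ and $\|z^{k+K}\|\asymp\|z^k\|^2$ for all $k>K$. The order of the sequence is exactly $2^{1/K}$.*

*(iii) The same conclusions hold for (1.3) whenever $x^0-\tau\nabla f(x^0)=z^0$.*

These problems satisfy all ten conditions in [12, Theorem 4.1]. By (i), the slow order cannot be avoided by choosing another element of Clarke's Jacobian. The inequalities in (a) are nonconvex, while (b) is a strongly convex minimax problem.

**Corollary 4.2.** *Fix $\tau>0$. Let $\varrho_n$ be the infimum of the orders of sequences (1.2) converging to $\bar z$, over all problems in $\mathbb R^n$ satisfying Assumption 2.1 with $d=2$. There are absolute constants $c_1,c_2>0$ such that, for large $n$,*

$$1+2^{-c_1n}\le\varrho_n\le1+2^{-c_2n}.$$

*This remains true if $f$ and $\varphi$ are required to be convex.*

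*Proof.* Combine Theorems 2.4 and 4.1 with $2^{1/K}\le1+1/K$. To reach a given dimension, add variables that enter only through a squared norm in $f$. They vanish after one step. ∎

**Corollary 4.3.** *For all $\tau,\varepsilon>0$, there is a problem (3.1) with quadratic constraints for which, in every sufficiently small ball around the solution, at least a fraction $1-\varepsilon$ of the starting points yield only sequences (1.2) of order at most $1+\varepsilon$.*

*Proof.* Choose $m$ with $2^{1/K}\le1+\varepsilon$ and take the product of $k$ copies of problem (a). The iteration decouples, and all blocks converge locally by Theorem 2.4. Its order is at most $2^{1/K}$ if at least one block starts in $\mathcal K$.

Let $\pi_0>0$ be the standard Gaussian measure of $\mathcal K$. The starting points just described form a cone of Gaussian measure $1-(1-\pi_0)^k$. This is also its volume fraction in each ball centered at zero. Take $k$ large. ∎

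Before proving Theorem 4.1, we show that smoothness cannot replace polynomial data in Theorem 2.4.

**Example 4.4 (Cycles for $C^\infty$ data).** Let $h(s)=e^{-1/s^2}\sin(\pi/s)$ with $h(0)=0$. In the coordinates $(a,b,c,t)\in\mathbb R^4$, consider (3.1) with

$$X=\{|h(c+b)|\le2t-a,\ \ |h(c-b)|\le2t+a\},\qquad A=\begin{pmatrix}\frac12&-\frac12\\-\frac12&1\end{pmatrix}\oplus\begin{pmatrix}2&5\\5&13\end{pmatrix}.$$

The MFCQ holds, so Lemma 3.1 applies. The problem is invariant under the reflection $S(a,b,c,t)=(-a,-b,c,t)$.

Fix $\tau\in(0,3/4)$, a range that contains $(0,2/\|A\|]$. Let $3\varepsilon=1/j$ for a large integer $j$, so that $3\varepsilon$ is a simple zero of $h$. With $n_\pm=(\mp1,0,0,2)$, the planes

$$\Sigma_\pm=\{x:\langle n_\pm,x\rangle=0,\ c\pm b=3\varepsilon\}$$

are components of the two ridges. The vector $w=(-2,0,3,-1)$ satisfies $Aw=n_++(0,1,1,0)$. Hence $\varepsilon w$ minimizes $f$ on $\Sigma_+$, and $\varepsilon Sw$ minimizes $f$ on $\Sigma_-$. Set

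$$z=\varepsilon Gw=\varepsilon(\tau-2,\,-\tau,\,3-\tau,\,-1-2\tau),\qquad x=z+\tfrac{\varepsilon(4+3\tau)}5\,n_-.$$

Then $x\in\Sigma_-$ and $\langle n_+,x\rangle=\varepsilon(12-16\tau)/5$. Since $h(s)=o(s)$, the first inequality is strict at $x$ for large $j$.

By Lemma 3.2(ii), the next iterate is $\varepsilon GSw=Sz\ne z$. By symmetry, the one after it is $z$. Near these two points, $\Pi_X$ is an affine projection, so the Newton map is locally constant. Thus every neighborhood of the solution contains an open set of starting points that fall into a two-cycle.

The following proposition transfers our constructions, including Corollary 4.3 and Example 4.4, to convex problems.

**Proposition 4.5.** *In (3.1), suppose that the functions $F_j$ have bounded Hessians. Choose $0<\alpha<\lambda_{\min}(A)$ and $\varepsilon>0$ with $\varepsilon\|\nabla^2F_j(x)\|\le\alpha$ for all $j$ and $x$. Set*

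$$\tilde f=f-\tfrac\alpha2\|\cdot\|^2,\qquad\tilde\varphi=\tfrac\alpha2\|\cdot\|^2+\varepsilon\max\{0,F_1,\dots,F_q\}.$$

*This convex problem satisfies Assumption 1.1 at zero for every $\tau>0$. With $\tau'=\tau/(1+\alpha\tau)$, its residuals satisfy, near zero,*

$$\tilde F^\tau_{\rm nor}((1+\alpha\tau)\zeta)=F^{\tau'}_{\rm nor}(\zeta),\qquad\tilde F^\tau_{\rm nat}=F^{\tau'}_{\rm nat}.$$

*Proof.* The function $\tilde\varphi$ is a maximum of convex functions, which gives (H.2). Decompose it using the inner map $(\frac\alpha2\|\cdot\|^2,\varepsilon F)$, the support set $\{1\}\times\{\lambda\ge0:\sum_j\lambda_j\le1\}$, and $\bar\lambda=(1,0)$. Then $\mathcal N=\mathbb R\times\mathbb R^q_-$, and the strict condition is the MFCQ. At the points in (H.3), all $F_j$ are negative, so $\tilde\varphi$ is locally quadratic. The matrix in (H.4) is $A$.

For small $\zeta$, let $x=\Pi_X(\zeta)$. Then $\zeta-x=DF(x)^\top\lambda$, where $\lambda\ge0$ is supported on the active constraints and $\|\lambda\|_1=O(\|\zeta\|)\le\varepsilon\tau'$. Hence

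$$\tau^{-1}((1+\alpha\tau)\zeta-x)=\alpha x+(\zeta-x)/\tau'\in\partial\tilde\varphi(x).$$

By convexity, $\mathrm{prox}_{\tau\tilde\varphi}((1+\alpha\tau)\zeta)=\Pi_X(\zeta)$. Substitution proves both identities. ∎

*Proof of Theorem 4.1.* For (a), use the program (3.13)–(3.14). Assumption 2.1 holds by Lemma 3.1.

For $\|z\|\le1$, we have $\|h_\omega(z)\|_\infty\le C\|z\|$ with $C$ independent of $L$. In Propositions 3.5 and 3.6, the five switches outside the next phase are at least $c_0\|z^+\|$, with $c_0>0$ also independent of $L$. Fix $L>\max\{1,C/c_0\}$. Then the next iterate satisfies (C.3) in both propositions, provided its norm is at most one.

Take $\mathcal K$ from Proposition 3.6 and let $z^0\in\mathcal K$ be small. The point $z^1$ is in phase $1$ with an admissible state encoding $(0,\theta)$, where $\theta\asymp\|z^0\|$ and $\theta\le\theta_0$.

Now apply Proposition 3.5 repeatedly. Each new state is regular, has $N\ge1$, and has parameter at most $\Lambda_0$. The value of $\theta$ never increases, so the new state is admissible by Lemma 3.4. The scales decrease, so all iterates remain small. This proves (i) and shows that

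$$\|z^k\|\asymp r_k\qquad(k\ge2),$$

where $r_k$ is the scale of the $(k-1)$st successor of $(0,\theta)$.

For $k>K$, the counter lies in $\{K,\dots,2K-1\}$. After $K$ further steps, it has the same value and $\theta$ has been squared. Thus $r_{k+K}=r_k^2$, which proves (ii).

The iterates of (1.3) are the Newton points in (3.2). Their norms are also comparable to $r_k$ by Proposition 3.5, which proves (iii).

For (b), note that $A$ is independent of $L$, and fix $\alpha$ as in Proposition 4.5. Apply (a) to the interval $\{\tau/(1+\alpha\tau):\tau\in\mathcal T\}$, and then apply Proposition 4.5. The two proximity operators agree near zero up to a positive scaling of the argument. This scaling preserves the cone and all three conclusions. ∎

## 5. Conclusion

For polyhedral support sets, the strict condition and the SSOSC give uniformly invertible Newton matrices, but they do not give the order of convergence available under nondegeneracy. With quadratic data, the worst-case order is $1+2^{-\Theta(n)}$, and it is attained from an open cone of starting points. With $C^\infty$ data, the iteration need not converge locally.

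The polynomial examples limit the asymptotic order; their errors still decrease superlinearly. All results concern the exact iterations (1.2)–(1.3). They do not exclude faster methods that modify the Jacobian or the point at which it is evaluated.
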